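\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\dav}{d_{\mathrm{av}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sK}{\mathsf K}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Sharp Sample Complexity of Inference on the Optimal Assortment\\ in Mixed Multinomial Logit Models}
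\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests of structural properties of the optimal assortment when customers follow a mixture of multinomial logit models. There are $n$ products, each with preference weight $O(1/n)$ relative to the no-purchase option. The constraints on the assortment are arbitrary, and one choice is observed per customer. For $k\ge2$ latent classes, we show that $\Theta(n^{2k-2}/\eps^2)$ historical observations are sufficient, and in the worst case necessary, to detect that a property costs $\eps$ in revenue. The upper bound uses uniformly random offer sets and gives finite-sample confidence sets. It requires neither identifiability nor separation of the classes. The lower bound holds for every design fixed in advance. Thus each additional class multiplies the required amount of historical data by $n^2$. In contrast, when offer sets may depend on earlier choices, the sample complexity at any fixed small accuracy is $\Theta(n\log n)$ for every $k\ge2$, and even for an arbitrary mixing distribution. The main tools are a sharp inequality for extrapolating choice probabilities to assortments that were never offered, and a proof that the hardest part of this extrapolation lies in a space of dimension at most $4k-2$.
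\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who decides which products to display usually knows customers only through sales records. \citet{Shen23} proposed to treat structural questions about the revenue-maximizing assortment as hypothesis tests based on such records, and developed these tests for the unconstrained multinomial logit (MNL) model. Their method rests on two features of that model. Its parameters can be estimated with asymptotically normal errors, and its optimal assortment is determined by a revenue cutoff \citep{TvR04}. They leave capacity constraints and mixtures of MNL models for future work.

The mixed multinomial logit (MMNL) model is the standard way to allow customers to differ \citep{MT00}. Each customer draws a preference vector $u$ from an unknown distribution $G$ and buys product $i$ from the offer set $S\subseteq\{1,\dots,n\}$ with probability
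\[
P_G(i\mid S)=\int\frac{u_i}{1+\sum_{j\in S}u_j}\,dG(u).
\]
Neither feature of the MNL model survives. The Fisher information is singular when two classes merge or one disappears. The optimal assortment has no cutoff form, and finding it is NP-hard even with two classes \citep{RSTT14}. Moreover, there are $2^n$ assortments, so the optimal one has typically never been offered. Its revenue must be extrapolated from other offer sets.

The questions of interest are the same as in the MNL model. Two of those considered by \citet{Shen23} are the following.

\smallskip
$\bullet$ \textbf{Example 1.} Can a given category be dropped without loss? The null hypothesis is that some optimal assortment contains no product from the category.

$\bullet$ \textbf{Example 2.} Should a given supplier hold more than a given share of the display? The null hypothesis is that it does in some optimal assortment.
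\smallskip

This paper determines how many customers must be observed to answer such questions under the MMNL model, and how this number changes if the seller can experiment adaptively.

\subsection{Major Contributions}

Throughout, the weight of each product is $O(1/n)$, so the no-purchase probability stays bounded away from zero. The table gives the number of customers needed to distinguish a true null hypothesis from one that costs $\eps$ in revenue. The entries are worst cases over revenues, constraints and properties. All but the upper left entry are for a fixed small $\eps$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Offer sets fixed in advance & Adaptive offer sets\\
\midrule
$k\ge2$ classes & $\Theta(n^{2k-2}/\eps^2)$ & $\Theta(n\log n)$\\
Arbitrary mixing distribution & $n^{\Theta(\log(1/\eps))}$ & $\Theta(n\log n)$\\
\bottomrule
\end{tabular}
\end{center}

First, we construct a finite-sample confidence set for the optimal assortment under arbitrary constraints (Theorems~\ref{thm:region} and~\ref{thm:test}). From $L$ uniformly random offer sets, it determines the choice probabilities of all $2^n$ assortments to within $O(n^{k-1}/\sqrt L)$. The bound is uniform over all $k$-class models, including those with coinciding or negligible classes.

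Second, we prove that no design fixed in advance does better, even for Example~1 with a capacity constraint (Theorem~\ref{thm:lower}). The reason is that a fixed offer set splits two hidden groups of products evenly up to a fraction $n^{-1/2}$, whereas the optimal assortment takes one group and leaves the other. Two $k$-class models can agree up to order $2k-2$ in this imbalance.

Third, we show that adaptivity removes the dependence on the number of classes (Theorems~\ref{thm:adapt} and~\ref{thm:adaptlower}). An experiment can double the imbalance with $O(n)$ customers, and it cannot do so faster. Hence $n\log n$ is the exact order.

These results concern sample size. We do not claim that the procedures are computationally efficient, and we do not optimize the constants.

\subsection{Literature Review}

For the MNL model, \citet{Shen23} give asymptotically valid tests from historical data, and \citet{Han25} give minimax bounds for offline learning. \citet{Chi26} learn a single MNL model with unrestricted weights on all assortments. They need order $n\log n$ adaptive samples or, up to logarithms, $n^2$ nonadaptive ones. That gap comes from widely differing weights, while ours comes from heterogeneity. Experiments fixed in advance are studied by \citet{ABE26} for the MNL model and by \citet{YMZ26} for the nested logit model.

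For mixtures, the closest guarantee we know is the offline regret bound of \citet{Dong25}, which covers the latent class logit model. It scales with the inverse square root of the probability that an optimal assortment is itself offered. Under uniformly random offer sets this factor is $2^{n/2}$. Other work aims to recover the parameters. \citet{CKT18} treat equal mixtures of two classes. \citet{OS14} and \citet{HSY22} use several responses from each customer, and \citet{KU16} observe the customer's type. We are not aware of earlier matching bounds for mixtures with one choice per customer.

Our proofs use several known ideas. Moment matching is the standard source of lower bounds for mixtures \citep{HK18,WY20}, and hiding the matched moments along a random direction goes back to \citet{DKS17}. \citet{Doss23} compare high-dimensional Gaussian mixtures through low-rank moment tensors. Our Lemma~\ref{lem:scalar} is a quantitative form of a collinearity phenomenon of Cayley--Bacharach type \citep{EGH96}. Lemma~\ref{lem:smooth} fixes a few influential coordinates, in the spirit of the critical index of \citet{Ser07}. The adaptive procedure combines the noisy power method \citep{HP14}, used for bandits by \citet{Huang21}, with the energy increment argument of \citet{FK99}. Its lower bound adapts the information growth argument of \citet{SER18}.

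\medskip\noindent\textbf{Paper Organization.}
Section~\ref{sec:setup} defines the problem. Section~\ref{sec:method} gives the procedure for historical data. Section~\ref{sec:opt} contains the lower bounds and the adaptive results, and Section~\ref{sec:concl} concludes. Complete proofs are in the Supplementary Materials.

\medskip\noindent\textbf{Notations.}
Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and $S_+=S\cup\{0\}$. For a vector or array, $\|\cdot\|_p$ is the entrywise $\ell_p$ norm, and $\dist$ is distance in $\|\cdot\|_1$. For $T\subseteq[n]$ we write $w_T=\prod_{i\in T}w_i$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$ and on the bound $B$ introduced below.

\section{Problem Setup}\label{sec:setup}

\subsection{Mixed Multinomial Logit Choice Model}

Fix $B\ge1$ and let
\[
\cU=\{u\in\R^{[n]_+}: u_0=1,\ 0\le u_i\le B/n\text{ for }i\in[n]\}.
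\]
Let $\cG_k$ be the set of probability measures on $\cU$ with at most $k$ atoms, and $\cG_\infty$ the set of all probability measures on $\cU$. A customer offered $S$ chooses $i\in S_+$ with probability $P_G(i\mid S)$, where $0$ means no purchase. Customers draw their preference vectors independently. The revenues $r_i\in[0,1]$ are known, $r_0=0$, and
\[
r_G(S)=\sum_{i\in S}r_iP_G(i\mid S).
\]

\begin{remark}
\citet{Shen23} take the no-purchase weight to be comparable to the weight of one product, so a large assortment loses only an $O(1/n)$ share of customers. We take it to be at least comparable to the total weight of the catalog. We impose no lower bound on product weights or class proportions.
\end{remark}

\subsection{Inference on the Optimal Offer Set}

Let $\cF$ be any family of feasible assortments, and let $\cF_0\subseteq\cF$ be the nonempty subfamily with the property of interest. The revenue cost of the property is
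\[
\Delta(G)=\max_{S\in\cF}r_G(S)-\max_{S\in\cF_0}r_G(S).
\]
We test $\mathrm H_0:\Delta(G)=0$, which says that some optimal assortment has the property.

The data are offer sets and choices $(S_t,Y_t)$, $t\le L$. A design is \emph{nonadaptive} if $(S_1,\dots,S_L)$ is drawn, from any law not depending on $G$, before any choice is seen. An \emph{adaptive} design may choose $S_t$ using the earlier observations.

\begin{definition}
An \emph{$\eps$-test} over a class $\cG$ rejects with probability at most $1/5$ for every $G\in\cG$ with $\Delta(G)=0$, and with probability at least $4/5$ for every $G\in\cG$ with $\Delta(G)\ge\eps$.
\end{definition}

\section{Method}\label{sec:method}

In this section $k\ge2$ is a known upper bound on the number of classes, and $\ell=2k-2$. The offer sets are independent and uniform over all subsets of $[n]$. We encode $S$ by $\xi\in\{\pm1\}^n$, with $\xi_i=1$ exactly when $i\in S$. Fix a level $\alpha\in(0,1)$.

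\subsection{Observed Data and Pilot Estimation}

We use an average and a worst-case distance between models:
\[
\dav(G,G')=\E_S\sum_{i\in S_+}|P_G(i\mid S)-P_{G'}(i\mid S)|,\qquad
d_\infty(G,G')=\max_S\sum_{i\in S_+}|P_G(i\mid S)-P_{G'}(i\mid S)|.
\]
The data control $\dav$ directly, while inference on the optimal assortment needs $d_\infty$.

\begin{lemma}\label{lem:pilot}
There is an estimator $\tilde G\in\cG_k$, based on the first half of the sample, such that for every $G\in\cG_k$, with probability at least $1-\alpha/2$,
\[
\dav(\tilde G,G)\le \tau_1:=C_0\sqrt{(n+\log(2/\alpha))/L}.
\]
\end{lemma}

The two distances are linked by Fourier coefficients of degree $\ell$. Define an array $\Gamma(G)$, with rows $i\in[n]_+$ and columns $T\subseteq[n]$ of size $\ell$, by
\[
\Gamma_{i,T}(G)=\E\big[P_G(i\mid S)\,\xi_T\,\big|\,i\in S_+\big]\quad\text{if }i\notin T,\qquad \Gamma_{i,T}(G)=0\quad\text{if }i\in T.
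\]

\begin{proposition}[Extrapolation]\label{prop:extra}
For all $G,G'\in\cG_k$,
\begin{align}
d_\infty(G,G')&\lesssim n^{k-1}\dav(G,G'),\label{eq:remez}\\
d_\infty(G,G')&\lesssim\|\Gamma(G)-\Gamma(G')\|_1+n^{k-3/2}\dav(G,G').\label{eq:extra}
\end{align}
\end{proposition}

The proof is in Section~\ref{ec:extra}. By \eqref{eq:remez}, the pilot alone reaches accuracy $\eps$ with order $n^{2k-1}/\eps^2$ observations. This is a factor $n$ too many. The factor comes from fitting order $n$ parameters, and by \eqref{eq:extra} it matters only through $\Gamma$.

\subsection{A Low-Dimensional Correction}

We now show that the error in $\Gamma$ is essentially confined to a small space that can be read off from the pilot.

\begin{definition}[Layers]\label{def:layers}
Given vectors $(y_i)_{i\in I}$ in $\R^p$, the first \emph{layer} is a set of indices whose vectors form a basis of maximal volume of $\operatorname{span}\{y_i\}$. Deleting it and repeating gives the second layer, and so on. Layers are empty once no nonzero vector remains.
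\end{definition}

By Cramer's rule, if $i$ is not in the first $s$ layers, then $y_i$ is a combination of the vectors in layer $s$ with coefficients in $[-1,1]$.

Write $\tilde G$ with exactly $k$ atoms, allowing repetitions, and let $u^1,u^2$ be the first two. Let $H_0$ be the union of the first $(\ell+1)\ell^2+2$ layers of the vectors $(u^1_i,u^2_i)$, $i\in[n]$. Put
\[
W=\operatorname{span}\{u^1,u^2\},\qquad
\cY=\operatorname{span}\Big\{\big(w_T\,\one\{T\cap H_0=\emptyset\}\big)_{|T|=\ell}: w\in W\Big\},\qquad \cZ=W\otimes\cY.
\]
Then $\dim\cY\le\ell+1$, so $J:=\dim\cZ\le4k-2$.

\begin{proposition}[Localization]\label{prop:local}
For all $G,\tilde G\in\cG_k$,
\[
\dist\big(\Gamma(G)-\Gamma(\tilde G),\cZ\big)\lesssim n^{k-3/2}\dav(G,\tilde G).
\]
\end{proposition}

The proof is in Section~\ref{ec:local}. The idea is that degree $\ell$ can dominate the lower degrees only if the $2k$ atoms of the two models are nearly collinear, and then any two atoms determine the line.

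It remains to estimate $J$ numbers. By Auerbach's lemma and the Hahn--Banach theorem, $\cZ$ has a basis $z^1,\dots,z^J$ and there are arrays $\Psi^1,\dots,\Psi^J$ with
\begin{equation}\label{eq:auer}
\|z^j\|_1=1,\qquad\|\Psi^j\|_\infty\le1,\qquad\langle\Psi^j,z^{j'}\rangle=\one\{j=j'\}.
\end{equation}
Define the scores
\[
\psi_j(S,Y)=(1+\one\{Y\ne0\})\sum_{|T|=\ell,\ Y\notin T}\Psi^j_{Y,T}\,\xi_T .
\]
Let $\hat\mu_j$ be the median-of-means estimate of $\E\psi_j$ from the second half of the sample, with $\lceil8\log(8k/\alpha)\rceil$ blocks. With $\tau_2=C_0n^{k-1}\sqrt{\log(2/\alpha)/L}$, the confidence region is
\[
\hat\cG=\Big\{G'\in\cG_k:\ \dav(G',\tilde G)\le\tau_1,\ \ |\langle\Psi^j,\Gamma(G')\rangle-\hat\mu_j|\le\tau_2\text{ for all }j\le J\Big\}.
\]
If the second half has fewer observations than blocks, we set $\hat\cG=\cG_k$.

\begin{theorem}\label{thm:region}
For $C_0$ large enough, all $n$ and $L$, and all $G\in\cG_k$, we have $\PP_G(G\in\hat\cG)\ge1-\alpha$. Moreover, for every realization of the data,
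\[
\sup_{G',G''\in\hat\cG}d_\infty(G',G'')\le\eps_L:=Cn^{k-1}\sqrt{\frac{\log(2/\alpha)}{L}}.
\]
\end{theorem}

Lemma~\ref{lem:pilot} and Theorem~\ref{thm:region} are proved in Section~\ref{ec:region}.

\subsection{Hypothesis Testing for the Optimal Assortment}

Let $\hat{\mathcal C}$ be the set of assortments that are optimal in $\cF$ for at least one model in $\hat\cG$. We reject $\mathrm H_0$ when $\hat{\mathcal C}\cap\cF_0=\emptyset$.

\begin{theorem}[Validity and Power of Test]\label{thm:test}
For every $G\in\cG_k$, with probability at least $1-\alpha$ the following hold simultaneously for all revenues and all $\cF_0\subseteq\cF$.
\begin{enumerate}
\item $\hat{\mathcal C}$ contains every optimal assortment. Hence no true null hypothesis is rejected.
\item Every member of $\hat{\mathcal C}$ has revenue within $\eps_L$ of the optimum. Hence every null hypothesis with $\Delta(G)>\eps_L$ is rejected.
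\end{enumerate}
In particular, an $\eps$-test over $\cG_k$ exists when $L\ge Cn^{2k-2}/\eps^2$.
\end{theorem}

\begin{proof}
Suppose $G\in\hat\cG$. The first claim is immediate. Since $r_i\in[0,1]$, every $G'\in\hat\cG$ satisfies $|r_G(S)-r_{G'}(S)|\le\eps_L/2$ for all $S$. So a maximizer of $r_{G'}$ loses at most $\eps_L$ under $G$.
\end{proof}

\begin{remark}\label{rem:l1}
Lemma~\ref{lem:pilot} and \eqref{eq:remez} only need $\sum_{i\in[n]}u_i\le B$ for each class. Under this weaker assumption, which allows best sellers, the pilot gives an $\eps$-test with $O(n^{2k-1}/\eps^2)$ observations.
\end{remark}

\section{Optimality and the Value of Adaptive Experiments}\label{sec:opt}

\subsection{Lower Bounds for Historical Data}

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $B\ge6$. There are $c,\eps_0,n_0>0$, depending only on $k$, such that the following hold for $\eps\le\eps_0$ and all $n\ge n_0$ divisible by $4$. Let $\cF_0$ consist of the feasible assortments that avoid a fixed category of $n/4$ products.
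\begin{enumerate}
\item[(a)] Let all revenues equal $1$ and $\cF=\{S:|S|\le n/4\}$. No nonadaptive design with $L\le cn^{2k-2}/\eps^2$ admits an $\eps$-test over $\cG_k$.
\item[(b)] Let $\cF$ contain all assortments. For every nonadaptive design with $L\le cn^{2k-2}/\eps^2$, there is a revenue vector for which it admits no $\eps$-test over $\cG_k$.
\item[(c)] Let $\cF$ contain all assortments and $k\ge3$. There is a revenue vector for which no nonadaptive design with $L\le cn^{2k-4}/\eps^2$ admits an $\eps$-test over $\cG_k$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ec:lower}. By (a), uniformly random offer sets are a minimax optimal design, and testing one category can be as hard as estimating every choice probability. By (b), Theorem~\ref{thm:test} is also sharp without constraints. Part (c) shows that, without constraints, tailoring the design to the revenues saves at most a factor $n^2$.

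\begin{corollary}\label{cor:np}
Let $B\ge6$, and fix a sufficiently small $\eps$. For large $n$ divisible by $4$, the worst-case number of nonadaptive observations needed for an $\eps$-test over $\cG_\infty$ lies between $n^{c\log(1/\eps)}$ and $n^{C\log(1/\eps)}$, where $c,C$ depend only on $B$.
\end{corollary}

See Section~\ref{ec:np} for the proof.

\subsection{Adaptive Experiments}

\begin{theorem}\label{thm:adapt}
For all $\eps,\alpha\in(0,1)$ there is a constant $C(B,\eps,\alpha)$ with the following property. For every $n$ and every revenue vector, an adaptive design with at most $C(B,\eps,\alpha)\,n\log n$ customers produces estimates $\hat r(S)$ such that
\[
\inf_{G\in\cG_\infty}\PP_G\Big(\max_{S\subseteq[n]}|\hat r(S)-r_G(S)|\le\eps\Big)\ge1-\alpha .
\]
\end{theorem}

To obtain an $\eps$-test over $\cG_\infty$, apply the theorem with accuracy $\eps/5$ and $\alpha=1/5$, and reject when $\max_{\cF}\hat r-\max_{\cF_0}\hat r>\eps/2$.

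The design tilts the inclusion probabilities in opposite directions for two batches of customers. The difference in sales becomes the next tilt. After $O(\log n)$ steps, the tilt is correlated with a direction in which preferences vary, and it is used to split the catalog into groups. A bounded number of splits explains the revenue of every assortment. The proof is in Section~\ref{ec:adapt}.

\begin{theorem}\label{thm:adaptlower}
Let $B\ge6$ and $\eps\le1/108$. There are absolute constants $c,n_0>0$ such that, for $n\ge n_0$ divisible by $4$ and $\cF=\{S:|S|=n/2\}$, some instance of Example~1 admits no $\eps$-test over $\cG_2$ under any adaptive design with $L\le cn\log n/\eps^2$.
\end{theorem}

The proof is in Section~\ref{ec:adaptlower}.

\section{Conclusion}\label{sec:concl}

Under a $k$-class mixed logit model, properties of the optimal assortment can be tested from historical data at the rate $n^{k-1}/\sqrt L$, and no design fixed in advance improves this rate. With adaptive offer sets, order $n\log n$ customers are necessary and sufficient at fixed accuracy, however many classes there are.

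Three questions remain. The constant in Theorem~\ref{thm:adapt} grows very quickly with $1/\eps$, and we do not know the optimal joint dependence on $n$ and $\eps$. For unconstrained problems with designs tailored to the revenues, we only locate the exponent between $2k-4$ and $2k-2$. Finally, we do not know whether the optimal rate can be attained in polynomial time.

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{EC.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{EC.\arabic{lemma}}
\begin{center}{\Large Supplementary Materials}\end{center}

We first fix notation for Sections~\ref{ec:extra}--\ref{ec:region}. Put $\nu=n^{(\ell-1)/2}=n^{k-3/2}$ and $x_i=(1+\xi_i)/2$. Let $\Omega_0=\{\pm1\}^n$ and $\Omega_i=\{\xi\in\Omega_0:\xi_i=1\}$. A \emph{face} is one of these sets or an intersection of two of them, with the uniform measure. A function $f$ on a face $\Omega$ has Fourier coefficients $\hat f(T)$ in the free coordinates. We write $[f]_\Omega=(\hat f(T))_{|T|=\ell}$, with entry $0$ if $T$ contains a fixed coordinate. For $u^a\in\cU$, let
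\[
U_a=1+\sum_{i\in[n]}u^a_ix_i\in[1,1+B].
\]
A bar denotes the value of a polynomial at $\xi=0$. We use three facts.
\begin{itemize}
\item[(P1)] By Cauchy--Schwarz and Parseval, $\sum_{T\in\mathcal T}|\hat f(T)|\le|\mathcal T|^{1/2}\|f\|_{L^2}$. There are at most $n^\ell$ sets of size $\ell$. There are $O(\nu^2)$ sets that are smaller, or that have size $\ell$ and meet a given set of $O(1)$ indices.
\item[(P2)] A polynomial $Q$ of degree at most $j$ satisfies $\|Q\|_{L^4}\le3^{j/2}\|Q\|_{L^2}$ and $\|Q\|_{L^2}\le e^j\|Q\|_{L^1}$ \citep[Theorems 9.21 and 9.22]{OD14}.
\item[(P3)] On any face, $\|U_a-\bar U_a\|_{L^4}\lesssim n^{-1/2}$. Let $D$ be a product of at most $2k$ of the $U_a$, and let $\deg Q\le2k$. Then (P2) gives $\|Q/D-Q/\bar D\|_{L^2}\lesssim n^{-1/2}\|Q\|_{L^2}$, so by (P1),
\[
\big\|[Q/D]_\Omega-[Q]_\Omega/\bar D\big\|_1\lesssim\nu\|Q\|_{L^2(\Omega)}.
\]
\end{itemize}

\section{Proof of Proposition~\ref{prop:extra}}\label{ec:extra}

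Write $G-G'=\sum_{a=1}^{2k}\beta_a\delta_{u^a}$, so that $\sum_a\beta_a=0$. For $i\in[n]_+$ let $g_i=\sum_a\beta_au_i^a/U_a$. On $\Omega_i$ this equals $P_G(i\mid S)-P_{G'}(i\mid S)$. Hence the rows of $\Gamma:=\Gamma(G)-\Gamma(G')$ are $\Gamma_i=[g_i]_{\Omega_i}$. Put
\[
h=\dav(G,G'),\qquad h_i=\|g_i\|_{L^1(\Omega_i)}+n^{-1}\|g_0\|_{L^1(\Omega_0)}\quad(i\in[n]).
\]
Then $\sum_ih_i\le2h$.

\medskip\noindent\textbf{Step I: eliminating one class.}
Fix any $s\le2k$, and let $D=\prod_aU_a$ and $D_s=D/U_s$. For $i\in[n]$ define $q_i$ and $Q_i$ by
\[
q_i=g_i-u_i^sg_0=\sum_{a\ne s}\frac{\beta_a(u_i^a-u_i^s)}{U_a}=\frac{Q_i}{D_s}.
\]
The sum has $2k-1$ terms, so $Q_i$ is a polynomial of degree at most $\ell$. By (P2),
\begin{equation}\label{eq:Qi}
\|Q_i\|_{L^2(\Omega_i)}\lesssim\|q_i\|_{L^1(\Omega_i)}\lesssim h_i.
\end{equation}
Since $g_0+\sum_{i\in[n]}x_ig_i=\sum_a\beta_a=0$, we have
\begin{equation}\label{eq:mass}
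U_sg_0=-\sum_{i\in[n]}x_iq_i.
\end{equation}
So at any offer set $S$ we have $|g_0|\le\sum_{i\in S}|q_i|$ and $|g_i|\le|q_i|+u_i^s|g_0|$. Therefore
\begin{equation}\label{eq:sup}
d_\infty(G,G')\lesssim\sum_{i\in[n]}\max_{\Omega_i}|Q_i|.
\end{equation}
The maximum of a function is at most the sum of its absolute Fourier coefficients. By (P1), $\max_{\Omega_i}|Q_i|\lesssim n^{\ell/2}\|q_i\|_{L^1(\Omega_i)}$. Also $\sum_i\|q_i\|_{L^1(\Omega_i)}\le2(1+B)h$. This proves \eqref{eq:remez}, using only $\sum_{i\in[n]}u_i^a\le B$, as claimed in Remark~\ref{rem:l1}.

\medskip\noindent\textbf{Step II: relating $Q_i$ to $\Gamma$.}
Let $\Theta_i=[Q_i]_{\Omega_i}$. We claim that
\begin{align}
\sum_{i\in[n]}\big\|\Gamma_i-u_i^s\Gamma_0-\Theta_i/\bar D_s\big\|_1&\lesssim\nu h,\label{eq:rowi}\\
\Big\|\Gamma_0+\frac1{2\bar D}\sum_{i\in[n]}\Theta_i\Big\|_1&\lesssim\nu h.\label{eq:row0}
\end{align}
We have $\Gamma_i=[Q_i/D_s]_{\Omega_i}+u_i^s[g_0]_{\Omega_i}$. By (P3), the first term is within $C\nu h_i$ of $\Theta_i/\bar D_s$. The entry of $[g_0]_{\Omega_i}-\Gamma_0$ at $T$ is $\hat g_0(T\cup\{i\})$ if $i\notin T$ and $-\hat g_0(T)$ if $i\in T$, where $\hat g_0$ is taken on $\Omega_0$. Hence
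\[
\sum_{i\in[n]}u_i^s\big\|[g_0]_{\Omega_i}-\Gamma_0\big\|_1
\le\frac{B(\ell+1)}n\sum_{|T|\in\{\ell,\ell+1\}}|\hat g_0(T)|\lesssim\nu\|g_0\|_{L^2}\lesssim\nu h.
\]
The last step applies (P2) to the polynomial $Dg_0$. This proves \eqref{eq:rowi}.

By \eqref{eq:mass}, $g_0=-\sum_ix_iQ_i/D$. The entry of $[x_iQ_i]_{\Omega_0}$ at $T$ is $\Theta_i(T)/2$ if $i\notin T$. If $i\in T$, it is half the coefficient of $Q_i$ on $\Omega_i$ at $T\setminus\{i\}$, and by (P1) these entries have absolute sum $O(\nu h_i)$. Now (P3) gives \eqref{eq:row0}.

Finally, (P1) and \eqref{eq:Qi} give $\max_{\Omega_i}|Q_i|\le\|\Theta_i\|_1+C\nu h_i$, and \eqref{eq:rowi} gives $\sum_i\|\Theta_i\|_1\lesssim\|\Gamma\|_1+\nu h$. With \eqref{eq:sup}, this proves \eqref{eq:extra}. \qed

\section{Proof of Proposition~\ref{prop:local}}\label{ec:local}

We keep the notation of Section~\ref{ec:extra}, with $G'=\tilde G$ and with $u^1,u^2$ the atoms that define $\cZ$. The following lemma is proved in Section~\ref{ec:scalar}.

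\begin{lemma}\label{lem:scalar}
Let $u^3,\dots,u^{\ell+1}\in\cU$, let $j\in[n]$, and let $Q$ be any linear combination of the products $\prod_{b\le\ell+1,\,b\ne a}U_b$, $a\le\ell+1$. Then $\dist([Q]_{\Omega_j},\cY)\lesssim\nu\|Q\|_{L^2(\Omega_j)}$.
\end{lemma}

\noindent\textbf{Step I: the rows of $\Gamma$.}
Take $s=2k$. Each $Q_i$ then has the form in Lemma~\ref{lem:scalar}, so $\dist(\Theta_i,\cY)\lesssim\nu h_i$. By \eqref{eq:row0} and then \eqref{eq:rowi},
\begin{equation}\label{eq:rows}
\sum_{i\in[n]_+}\dist(\Gamma_i,\cY)\lesssim\nu h.
\end{equation}

\noindent\textbf{Step II: the columns of $\Gamma$.}
Now take $s=1$, and let $d=u^2-u^1$. If $\deg R\le\ell-1$, then $[U_2R]_\Omega=[(U_2-\bar U_2)R]_\Omega$. So (P1)--(P3) give
\begin{equation}\label{eq:div}
\|[U_2R]_\Omega\|_1\lesssim\nu\|R\|_{L^2(\Omega)}\le\nu\|U_2R\|_{L^2(\Omega)}.
\end{equation}
We claim that there is a vector $Z$ such that
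\begin{equation}\label{eq:rankone}
\|\Theta_i-d_iZ\|_1\lesssim\nu h_i\qquad\text{for all }i\in[n].
\end{equation}
If $d=0$, the term $a=2$ is absent from $q_i$. Then $Q_i=U_2R$ with $\deg R\le\ell-1$, and $Z=0$ works by \eqref{eq:div}.

Otherwise, choose $j$ to minimize $h_j/|d_j|$ among the indices with $d_j\ne0$. For $i\ne j$, the term $a=2$ cancels in $d_jq_i-d_iq_j$. So $d_jQ_i-d_iQ_j=U_2R$ with $\deg R\le\ell-1$, and \eqref{eq:div} applies on $\Omega_i\cap\Omega_j$. Since $\deg Q_i\le\ell$, fixing $\xi_j=1$ leaves $\Theta_i(T)$ unchanged when $j\notin T$. The entries with $j\in T$ have absolute sum $O(\nu h_i)$ by (P1). The same holds with $i$ and $j$ exchanged. Hence
\[
\|d_j\Theta_i-d_i\Theta_j\|_1\lesssim\nu(|d_j|h_i+|d_i|h_j)\le2\nu|d_j|h_i,
\]
which is \eqref{eq:rankone} with $Z=\Theta_j/d_j$.

Let $\Gamma^\circ=u^1\otimes\Gamma_0+d\otimes Z/\bar D_1$. Since $u^1_0=1$ and $d_0=0$, \eqref{eq:rowi} and \eqref{eq:rankone} give $\|\Gamma-\Gamma^\circ\|_1\lesssim\nu h$.

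\medskip\noindent\textbf{Step III.}
A system as in \eqref{eq:auer} for $\cY$ gives a projection $\pi$ onto $\cY$ with $\ell_1$ operator norm at most $\ell+1$. Apply $\pi$ to each row. By \eqref{eq:rows}, $\|\Gamma-\pi\Gamma\|_1\lesssim\nu h$. By Step II, $\|\pi\Gamma-\pi\Gamma^\circ\|_1\lesssim\nu h$. Since $\pi\Gamma^\circ\in W\otimes\cY$, the proof is complete. \qed

\section{Proofs of Lemma~\ref{lem:pilot} and Theorem~\ref{thm:region}}\label{ec:region}

\noindent\textbf{The pilot.}
We use the minimum distance estimator of \citet{Yat85}. Let $\mathcal A$ consist of the sets $\{(S,i):P_{G'}(i\mid S)>P_{G''}(i\mid S)\}$ with $G',G''\in\cG_k$. Let $\hat\PP$ be the empirical law of the first half, and let $\tilde G$ minimize $\max_{A\in\mathcal A}|\PP_{G'}(A)-\hat\PP(A)|$ over $G'\in\cG_k$. Since $\dav(G',G'')=2\max_{\mathcal A}|\PP_{G'}-\PP_{G''}|$, we have
\[
\dav(\tilde G,G)\le4\max_{A\in\mathcal A}|\PP_G(A)-\hat\PP(A)|.
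\]
After clearing denominators, membership of a point in a set of $\mathcal A$ is decided by the sign of a polynomial of degree at most $2k+1$ in $p=2k(n+1)$ parameters. Such a class has VC dimension at most $2p\log_2(8e(2k+1))\lesssim n$ \citep{GJ95}. For a class of VC dimension $V$ and $N$ observations, the maximal deviation is $O(\sqrt{(V+\log(2/\alpha))/N})$ with probability at least $1-\alpha/2$ \citep[Chapters 2--4]{DL01}. This proves Lemma~\ref{lem:pilot}.

\medskip\noindent\textbf{Coverage.}
If there are fewer observations than blocks, the theorem is trivial because $d_\infty\le2$. Otherwise, condition on the first half. Each product is offered with probability $1/2$, so $\E\psi_j=\langle\Psi^j,\Gamma(G)\rangle$. Each product is chosen with probability at most $B/n$ from any offer set, so Parseval gives $\E\psi_j^2\le(1+4B)n^\ell$.

With $M$ blocks of $N$ observations of variance $\sigma^2$, the median of means has error at most $2\sigma/\sqrt N$ with probability at least $1-e^{-M/8}$ \citep[Theorem 2]{LM19}. A union bound over $J\le4k$ scores, together with Lemma~\ref{lem:pilot}, gives $\PP_G(G\in\hat\cG)\ge1-\alpha$.

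\medskip\noindent\textbf{Diameter.}
Let $G',G''\in\hat\cG$. Applying Proposition~\ref{prop:local} to each gives $\Gamma(G')-\Gamma(G'')=z+e$, with $z\in\cZ$ and $\|e\|_1\lesssim\nu\tau_1$. By \eqref{eq:auer},
\[
\|z\|_1\le\sum_j|\langle\Psi^j,z\rangle|\le J(2\tau_2+\|e\|_1).
\]
Since $\dav(G',G'')\le2\tau_1$, \eqref{eq:extra} yields $d_\infty(G',G'')\lesssim\tau_2+\nu\tau_1\lesssim n^{k-1}\sqrt{\log(2/\alpha)/L}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{ec:lower}

Let $n=4m$. Split the products into groups $A_1,A_2,A_3$ of sizes $2m,m,m$, where $A_2$ is the category being tested. Pair up the products of $A_1$. Let $\sigma\in\{\pm1\}^{A_1}$ take opposite signs within each pair, and let $A_1^\pm=\{i:\sigma_i=\pm1\}$.

\medskip\noindent\textbf{Step I: matching moments.}
For $\gamma\in(0,1]$, put $t_2=\gamma/(4k)$ and $t_j=(j-1)/(4k)$ for the other $j\in[2k]$. The divided difference weights $\omega_j=\prod_{i\ne j}(t_j-t_i)^{-1}$ sum to zero and have sign $(-1)^j$. They satisfy $|\omega_1|\asymp|\omega_2|\asymp1/\gamma$ and $|\omega_j|\asymp1$ for $j\ge3$.

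Let $\kappa=2/\sum_j|\omega_j|\asymp\gamma$. Let $\mu_0$ put mass $\kappa|\omega_j|$ at $t_j$ for even $j$, and let $\mu_1$ do so for odd $j$. These are probability measures on $[0,1/2]$ with $k$ atoms each and with means $O(\gamma)$. By the mean value theorem for divided differences, every smooth $\phi$ satisfies
\begin{equation}\label{eq:dd}
\int\phi\,d(\mu_1-\mu_0)=-\kappa\,\frac{\phi^{(2k-1)}(\zeta)}{(2k-1)!}\qquad\text{for some }\zeta\in[0,1/2].
\end{equation}
For $b\in\{0,1\}$, define $G_b^\sigma\in\cG_k$ by drawing $\tau\sim\mu_b$ and setting
\[
u_i=(1+\sigma_i\tau)/m\ \text{ on }A_1,\qquad u_i=w/m\ \text{ on }A_2,\qquad u_i=0\ \text{ on }A_3.
\]
The number $w\in[1,3/2]$ is chosen below and does not depend on $b$ or $\sigma$.

\medskip\noindent\textbf{Step II: information.}
For an offer set $S$, let $s=m^{-1}\sum_{i\in S\cap A_1}\sigma_i\in[-1,1]$. The denominator of the choice probabilities lies in $[1,5]$ and is affine in $\tau$ with slope $s$. So each offered product in $A_1\cup A_2$ has choice probability at least $1/(10m)$, and the $(2k-1)$th derivative of this probability in $\tau$ is $O(|s|^{2k-2}/m)$. For the no-purchase option, the corresponding bounds are $1/5$ and $O(|s|^{2k-1})$. By \eqref{eq:dd},
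\[
\mathrm{KL}\big(P_{G_1^\sigma}(\cdot\mid S)\,\|\,P_{G_0^\sigma}(\cdot\mid S)\big)\le\chi^2\big(P_{G_1^\sigma}(\cdot\mid S)\,\|\,P_{G_0^\sigma}(\cdot\mid S)\big)\lesssim\gamma^2s^{4k-4}.
\]
For uniformly random $\sigma$, $ms$ is a sum of at most $m$ independent signs, so $\E s^{4k-4}\lesssim m^{-(2k-2)}$. Hence, for any nonadaptive design, there is a $\sigma$ for which the divergence between the two laws of the whole sample is $O(L\gamma^2/n^{2k-2})$. If $L\le cn^{2k-2}/\gamma^2$, Pinsker's inequality shows that the two error probabilities of any test sum to at least $1/2$.

It remains to show that $\Delta(G_0^\sigma)=0$ and $\Delta(G_1^\sigma)\ge c'\gamma$. We then take $\gamma=\eps/c'$.

\medskip\noindent\textbf{Step III: part (a).}
Revenue increases in the total weight, and outside $A_2$ the products of $A_1^+$ are the heaviest in every class. So the best revenue using exactly $tm$ products of $A_2$ is
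\[
R_b(t)=1-\int\frac{d\mu_b(\tau)}{2+\tau+t(w-1-\tau)},
\]
and $\Delta(G_b^\sigma)=\max_tR_b(t)-R_b(0)$ over $t\in\{0,1/m,\dots,1\}$. We have $R_b'(0)=\int\phi\,d\mu_b$, where
\begin{equation}\label{eq:phi}
\phi(\tau)=\frac{w-1-\tau}{(2+\tau)^2},\qquad
-\frac{\phi^{(2k-1)}(\tau)}{(2k-1)!}=\frac{2k(w+1)-(2+\tau)}{(2+\tau)^{2k+1}}\ge e^{-2k}.
\end{equation}
Choose $w$ so that $R_0'(0)=0$. Then $w-1$ is a weighted mean of $\tau$, so it lies in $[0,1/2]$ and is $O(\gamma)$. It follows that $-C\gamma\le R_b''\le0$. By concavity, $\Delta(G_0^\sigma)=0$. By \eqref{eq:dd}, $R_1'(0)\ge c\gamma$, so
\[
R_1(t)-R_1(0)\ge c\gamma t-C\gamma t^2.
\]
For large $m$, a suitable multiple $t$ of $1/m$ makes this at least $c'\gamma$.

\medskip\noindent\textbf{Step IV: part (b).}
Take $w=1$. For the $\sigma$ found in Step II, assign revenue $1$ to $A_1^+$, revenue $\varrho$ to $A_2$, and revenue $0$ to the rest. Adding a product of revenue $1$ or removing one of revenue $0$ never hurts. So the best revenue using $tm$ products of $A_2$ is $R_b(t)=\int\frac{1+\tau+\varrho t}{2+\tau+t}\,d\mu_b$, and
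\[
R_b(t)-R_b(0)=t\int\phi(\tau)\,\frac{2+\tau}{2+\tau+t}\,d\mu_b,\qquad
\phi(\tau)=\frac1{2+\tau}\Big(\varrho-\frac{1+\tau}{2+\tau}\Big).
\]
Choose $\varrho$ so that $\int\phi\,d\mu_0=0$. Then $\varrho\in[1/2,3/5]$ and $\varrho-1/2\lesssim\gamma$, so $\int|\phi|\,d\mu_1\lesssim\gamma$.

The function $\phi$ changes sign once, from positive to negative, and the factor multiplying it increases in $\tau$. Hence $R_0(t)\le R_0(0)$. Also
\[
-\frac{\phi^{(2k-1)}(\tau)}{(2k-1)!}=\frac{2k-(1-\varrho)(2+\tau)}{(2+\tau)^{2k+1}}\ge c,
\]
so $\int\phi\,d\mu_1\ge c\gamma$. The factor differs from $1$ by at most $t$. Thus $R_1(t)-R_1(0)\ge c\gamma t-C\gamma t^2$, and we conclude as before.

\medskip\noindent\textbf{Step V: part (c).}
Use the models of Step IV with $k-1$ classes for half of the customers. The other half form one class, with weight $1/m$ on $A_1^-\cup A_3$ and $0$ elsewhere. This class is the same under both hypotheses, so by convexity it does not increase the divergence. Assign revenue $1/12$ to $A_1$, $\varrho/12$ to $A_2$, and $1$ to $A_3$. These revenues do not depend on $\sigma$.

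We may assume that $A_3$ is offered in full. Suppose $ym$ products of $A_1^-$ are offered. Removing them raises the revenue from the new class by
\[
\frac12-\frac{1+y/12}{2+y}\ge\frac{5y}{36},
\]
and lowers the revenue from each other class by at most $y/12$. So we may assume that none is offered. What remains is the problem of Step IV, with all revenue differences divided by $24$. Step II with $k-1$ in place of $k$ finishes the proof. \qed

\section{Proof of Corollary~\ref{cor:np}}\label{ec:np}

For the lower bound, take $\gamma=1$ in the proof of Theorem~\ref{thm:lower}(a). The nodes are equally spaced, so $\sum_j|\omega_j|=(8k)^{2k-1}/(2k-1)!\le e^{8k}$. By \eqref{eq:dd} and \eqref{eq:phi}, $R_1'(0)\ge e^{-10k}$. Since $|R_1''|\le1$, we get $\Delta(G_1^\sigma)\ge e^{-21k}$ for large $n$. Choose $k=\lfloor\log(1/\eps)/21\rfloor$ and apply Step II.

For the upper bound, use uniform offer sets and the low-degree algorithm of \citet{LMN93}. With $v_i=u_i/(2+\sum_{j\in[n]}u_j)$,
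\[
r_G(S)=\int\sum_{i\in[n]}r_iv_i(1+\xi_i)\sum_{j\ge0}(-v\cdot\xi)^j\,dG,\qquad\|v\|_1\le\beta:=\frac B{2+B}<1.
\]
So the Fourier coefficients of $r_G$ above degree $j$ have absolute sum at most $2\beta^j/(1-\beta)$. This is below $\eps/10$ for some $j=O(\log(1/\eps))$. There are at most $(n+1)^j$ other coefficients, and each equals $\E[r_Y\xi_T]$. By Hoeffding's inequality, $n^{O(\log(1/\eps))}$ observations estimate all of them to within $\eps/(10(n+1)^j)$ with probability $4/5$. This determines every revenue to within $\eps/5$. \qed

\section{Proof of Theorem~\ref{thm:adapt}}\label{ec:adapt}

We may assume that $n$ exceeds any given constant depending on $B,\eps,\alpha$. For smaller $n$, offer each of the $2^n$ assortments a constant number of times.

Equip $\R^n$ with the inner product $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$ and its norm $\|\cdot\|_n$. Write $\|\cdot\|_G$ for the norm of $L^2(G)$. For $u\in\cU$, put $f=(nu_i)_{i\in[n]}\in[0,B]^n$ and $V=1+\langle f,\one\rangle_n/2$. Define $\sA:\R^n\to L^2(G)$ by $\sA b=\langle f,b\rangle_n/V$. Its adjoint is $\sA^*z=\int zf/V\,dG$, and
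\begin{equation}\label{eq:A}
\|\sA\|_{\mathrm{HS}}\le B,\qquad\|\sA^*z\|_\infty\le B\|z\|_G.
\end{equation}
For a partition of $[n]$, let $\Pi$ average over its cells and let $\Pi^\perp=I-\Pi$. Put $\lambda=(\eps/(14B))^2$. Call the partition \emph{adequate} if $\|\sA\Pi^\perp\|_{\mathrm{op}}^2\le\lambda$. Refining an adequate partition keeps it adequate. The next lemma is proved in Section~\ref{ec:amp}.

\begin{lemma}\label{lem:amp}
Let $\kappa=\lambda/(64B)$. For large $n$, there is an adaptive experiment that takes a partition, uses at most $C(B,\lambda)n\log n$ customers, and returns $b\in[-1,1]^n$. If the partition is not adequate, then $\|\sA\Pi^\perp b\|_G\ge\kappa$ with probability at least $1/16$.
\end{lemma}

\noindent\textbf{Step I: finding an adequate partition.}
Start with at most $1+\lambda^{-1/2}$ cells, on each of which the revenues vary by at most $\sqrt\lambda$. Run the experiment of Lemma~\ref{lem:amp}. Split each cell into at most $1+4B/\kappa$ pieces, on each of which $b$ varies by at most $\kappa/(2B)$. Let $\Pi'$ be the new averaging operator.

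If $\|\sA\Pi^\perp b\|_G\ge\kappa$, then $\|\sA(\Pi'-\Pi)b\|_G\ge\kappa/2$. Therefore
\[
\|\sA\Pi'\|_{\mathrm{HS}}^2-\|\sA\Pi\|_{\mathrm{HS}}^2=\|\sA(\Pi'-\Pi)\|_{\mathrm{HS}}^2\ge\kappa^2/4.
\]
By \eqref{eq:A}, this happens at most $4B^2/\kappa^2$ times. So after a number of repetitions depending only on $B,\eps,\alpha$, the partition is adequate with probability at least $1-\alpha/2$. Its number of cells is bounded independently of $n$.

\medskip\noindent\textbf{Step II: estimating revenues.}
Classify each assortment by the fraction of each cell that it contains, rounded down to a multiple of $\sqrt\lambda$. The number of resulting types is bounded independently of $n$. Offer one representative of each type often enough to estimate all their revenues to within $\eps/2$ with probability $1-\alpha/2$. Let $\hat r(S)$ be the estimate for the representative $S'$ of $S$.

Let $e=\one_S-\one_{S'}$, and let $re$ be its entrywise product with the revenue vector. Then $\|\Pi e\|_n\le\sqrt\lambda$ and $\|\Pi(re)\|_n\le2\sqrt\lambda$. For an adequate partition and $\|a\|_n\le1$,
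\[
\int|\langle f,a\rangle_n|\,dG\le(1+B)\sqrt\lambda+B\|\Pi a\|_n.
\]
The map $(p,q)\mapsto p/(1+q)$ has partial derivatives bounded by $1$ on $\{0\le p\le q\}$. Hence
\[
|r_G(S)-r_G(S')|\le\int\big(|\langle f,re\rangle_n|+|\langle f,e\rangle_n|\big)\,dG\le7B\sqrt\lambda=\eps/2.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:adaptlower}}\label{ec:adaptlower}

Use the groups and paired signs of Section~\ref{ec:lower}, with $\sigma_i=0$ for $i\notin A_1$. All constants here are absolute. Products in $A_3$ have revenue $1$ and the others have revenue $0$. The category tested is $A_1$, so $\cF_0=\{A_2\cup A_3\}$. Let $u_i=(1+\sigma_i\tau)/m$ for $i\in[n]$, and put $\gamma=27\eps\le1/4$.

Under $G_0$ we have $\tau=0$, and $\Delta(G_0)=0$. Under $G^\sigma$ we have $\tau=\pm\sqrt\gamma$ with equal probabilities. Considering the assortment $A_1^+\cup A_3$ gives
\[
\Delta(G^\sigma)\ge\frac3{9-\gamma}-\frac13\ge\eps.
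\]
With $s=\sum_{i\in S}\sigma_i/(m+|S|)\in[-1/2,1/2]$, a direct calculation gives
\begin{equation}\label{eq:lr}
\frac{P_{G^\sigma}(i\mid S)}{P_{G_0}(i\mid S)}=\frac{1-\gamma s\sigma_i}{1-\gamma s^2}=1-\gamma s\sigma_i+O(\gamma s^2).
\end{equation}

Let $\PP$ be the law under which $\sigma$ is uniform and the data follow $G^\sigma$. Let $\PP_0$ be the law under which $\sigma$ is uniform and the data independently follow $G_0$. Let $Z_t$ be the log-likelihood ratio of $G^\sigma$ to $G_0$ after $t$ choices. Let $\mathcal H_t$ be the history up to and including $S_t$, and let $s_t$ be the value of $s$ at $S_t$. Expectations and $L^2$ norms below are under $\PP$ unless marked.

\medskip\noindent\textbf{Step I: the imbalance grows slowly.}
Call $X$ \emph{admissible at time $t$} if it is a linear form in the $m$ independent signs of $\sigma$, with $\mathcal H_t$-measurable coefficients whose squares sum to at most $1/m$. For example, $s_t$ is admissible. By a change of measure and the sub-Gaussian bound for sums of signs,
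\[
\E\exp(mX^2/4-Z_{t-1})=\E_0\exp(mX^2/4)\le\sqrt2.
\]
Hence $m\|X^2\|_{L^2}\lesssim1+\|Z_{t-1}\|_{L^2}$.

By \eqref{eq:lr}, given $\sigma$ and $\mathcal H_t$, the increment $Z_t-Z_{t-1}$ has mean and variance $O(\gamma^2s_t^2)$. With $a_t=\gamma^2\sum_{j\le t}\|s_j^2\|_{L^2}$, this gives $\|Z_t\|_{L^2}\lesssim a_t+\sqrt{a_t}$. So
\[
a_t-a_{t-1}\le C\gamma^2(1+a_{t-1})/m,\qquad\text{and therefore}\qquad1+a_t\le e^{C\gamma^2t/m}.
\]
If $L\le cm\log m/\gamma^2$ with $c$ small, every admissible $X$ at a time $t\le L$ thus satisfies
\begin{equation}\label{eq:adm}
\E X^4\lesssim m^{-3/2}.
\end{equation}

\noindent\textbf{Step II: the mixture is close to the null.}
Let $b_t=\E[s_t\sigma\mid\mathcal H_t]$. Apply the chain rule to the marginal laws of the data under $\PP$ and $\PP_0$, and bound each term by a $\chi^2$ divergence. By \eqref{eq:lr} and $P_{G_0}(i\mid S)\le1/m$ for $i\in[n]$, their Kullback--Leibler divergence is at most
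\[
C\gamma^2\sum_{t\le L}\big(m^{-1}\E\|b_t\|_2^2+\E s_t^4\big).
\]
The variable $X_t=b_t\cdot\sigma/(\sqrt{2m}\,\|b_t\|_2)$, taken to be $0$ if $b_t=0$, is admissible. It satisfies $\|b_t\|_2/\sqrt{2m}=\E[s_tX_t\mid\mathcal H_t]$. By \eqref{eq:adm} and Cauchy--Schwarz, the divergence is $O(\gamma^2Lm^{-3/2})=O(m^{-1/2}\log m)$. For large $n$, Pinsker's inequality rules out an $\eps$-test. \qed

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{ec:scalar}

A polynomial can be small on the discrete cube and large elsewhere, because $\xi_i^2=1$. We first show that, for a polynomial in a few linear forms, this problem disappears once a few coordinates are fixed.

\begin{lemma}\label{lem:smooth}
Let $Q(\xi)=F(\sum_{i\in I}\xi_iy_i)$, where $y_i\in\R^p$ and $F$ is a polynomial of degree at most $q$. Let $N$ be the $L^2$ norm of $Q$ on $\{\pm1\}^I$. There is $H\subseteq I$ with $|H|\le pq^2$ such that
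\[
|Q(\one_H,z)|\le C(p,q)\,N(1+\|z\|_2)^q\qquad\text{for all }z\in\R^{I\setminus H}.
\]
\end{lemma}

\begin{proof}
We use induction on $q$, the case $q=0$ being trivial. Let $H'$ be the union of the first $q$ layers of $(y_i)$, and let $I'=I\setminus H'$. Let $\Lambda$ be the symmetric $q$-linear form of the degree $q$ part of $F$. For distinct indices,
\[
\hat Q(\{i_1,\dots,i_q\})=q!\,\Lambda(y_{i_1},\dots,y_{i_q}).
\]
Take any $(i_1,\dots,i_q)\in(I')^q$. Whenever $i_s$ repeats an earlier index, expand $y_{i_s}$ in layer $s$, with coefficients in $[-1,1]$. This bounds $|\Lambda(y_{i_1},\dots,y_{i_q})|$ by a sum of at most $p^q$ terms $|\hat Q(T)|$, over different sets $T$ with $T\cap I'=\{i_1,\dots,i_q\}$. Each $T$ arises from at most $q^q$ tuples. Hence
\[
\sum_{(i_1,\dots,i_q)\in(I')^q}\Lambda(y_{i_1},\dots,y_{i_q})^2\le(pq)^qN^2.
\]
Let $R$ be the degree $q$ homogeneous part of $Q(\one_{H'},\cdot)$. It depends on $z\in\R^{I'}$ only through $\pi z$, where $\pi$ is an orthogonal projection of rank at most $p$. The last display therefore gives $|R(z)|\le CN\|\pi z\|_2^q$. By Khintchine's inequality, $R$ has $L^2$ norm at most $CN$ on $\{\pm1\}^{I'}$.

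Thus $Q(\one_{H'},\cdot)-R$ has the same form as $Q$, degree at most $q-1$, and $L^2$ norm at most $(2^{pq/2}+C)N$. The induction hypothesis gives a set $H''$ for it. The set $H=H'\cup H''$ has the required properties.
\end{proof}

We now prove Lemma~\ref{lem:scalar}. Let $N=\|Q\|_{L^2(\Omega_j)}$. Fix $\xi_j=1$ and apply Lemma~\ref{lem:smooth} with $p=\ell+1$ and $q=\ell$. Let $H$ be the resulting set together with $j$, so $|H|\le(\ell+1)\ell^2+1$. After setting $\xi_i=1$ on $H$, the polynomial becomes
\[
\tilde Q(z)=\sum_{a=1}^{\ell+1}c_a\prod_{b\ne a}(1+v^b\cdot z),\qquad z\in\R^{[n]\setminus H},
\]
for some real $c_a$. Here $v^a$ is a positive multiple of the restriction of $u^a$, and $\|v^a\|_2\le B/\sqrt n$.

Identify homogeneous polynomials with symmetric multilinear forms, and let $\|\cdot\|$ be the operator norm with respect to $\ell_2$. By Lemma~\ref{lem:smooth}, interpolation along rays, and polarization, the homogeneous parts of $\tilde Q$ satisfy $\|\tilde Q_i\|\lesssim N$.

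Let $M_i=\sum_ac_a(v^a)^{\otimes i}$. Near $z=0$,
\[
\sum_{i\ge0}(-1)^iM_i(z,\dots,z)=\sum_a\frac{c_a}{1+v^a\cdot z}=\tilde Q(z)\prod_a(1+v^a\cdot z)^{-1}.
\]
Comparing homogeneous parts, and recalling that $\ell$ is even, gives
\begin{equation}\label{eq:mom}
\|M_i\|\lesssim N\quad(i\le\ell),\qquad\|M_\ell-\tilde Q_\ell\|\lesssim N/\sqrt n.
\end{equation}
Let $e_1,\dots,e_\ell$ be vectors of norm at most $1$, with $e_1\perp v^2-v^1$. Then
\[
\sum_{a=1}^{\ell+1}c_a\prod_{s=1}^{\ell}e_s\cdot(v^a-v^{s+1})=0.
\]
Indeed, the factor $s=1$ vanishes when $a=1$, and the factor $s=a-1$ vanishes when $a\ge2$. Expand the product. Apart from $M_\ell(e_1,\dots,e_\ell)$, every term is a value of some $M_i$ with $i<\ell$, times at least one factor $e_s\cdot v^{s+1}=O(n^{-1/2})$. By \eqref{eq:mom},
\[
|\tilde Q_\ell(e_1,\dots,e_\ell)|\lesssim N/\sqrt n.
\]
Let $w$ be the unit vector along $v^2-v^1$, or $w=0$ if $v^1=v^2$. Put $\theta=\tilde Q_\ell(w,\dots,w)$, so $|\theta|\lesssim N$. Splitting each argument into its parts along and orthogonal to $w$, and using symmetry, gives $\|\tilde Q_\ell-\theta w^{\otimes\ell}\|\lesssim N/\sqrt n$. This tensor lies in the $\ell$th tensor power of a space of dimension at most $\ell+1$. So its Frobenius norm obeys the same bound, and Cauchy--Schwarz yields
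\begin{equation}\label{eq:tail}
\sum_{|T|=\ell,\ T\cap H=\emptyset}|\hat Q(T)-\ell!\,\theta w_T|\lesssim\nu N.
\end{equation}

It remains to replace $H$, which depends on all the atoms, by $H_0$. The vector $w$ is the restriction of some $w'\in W$. The set $H_0$ consists of more than $|H|$ disjoint layers, so one of these layers avoids $H$. On that layer $|w'_i|\le1$. Expanding in it shows that $|w'_i|\le2$ for all $i\in[n]\setminus H_0$, and hence
\[
\sum_{i\in[n]\setminus H_0}(w'_i)^2\le1+4|H|.
\]
So the vector $(\ell!\,\theta w'_T\one\{T\cap H_0=\emptyset\})_T\in\cY$ has $\ell_2$ norm $O(N)$. On the sets $T$ that avoid $H\cup H_0$, its $\ell_1$ distance from $[Q]_{\Omega_j}$ is bounded by \eqref{eq:tail}. On the $O(\nu^2)$ other sets, both vectors have absolute sum $O(\nu N)$. \qed

\subsection{Proof of Lemma~\ref{lem:amp}}\label{ec:amp}

Constants in this proof depend only on $B$ and $\lambda$. We first choose $\rho\le1/(8B)$ small enough, and then take $n$ large enough. Put $M=\rho^{-4}$ and $T=\lceil\log_2n\rceil$.

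\medskip\noindent\textbf{The experiment.}
Draw $b_0$ uniformly from $\{\pm1\}^n$. For $t=0,\dots,T$, let
\[
p^\pm=\tfrac12\one\pm\rho\,\Pi^\perp b_t\in[1/4,3/4]^n.
\]
For each sign, serve a Poisson number of customers with mean $4Mn$. Offer each of them an independent random set that contains each $i$ independently with probability $p_i^\pm$. Record a purchase of $i$ with probability $1/(4p_i^\pm)$, and let $N_i^\pm$ be the recorded counts. Set
\[
y_t=\frac{N^--N^+}{2\rho M},\qquad b_{t+1}=\operatorname{clip}(4y_t/\lambda),
\]
where $\operatorname{clip}$ truncates each entry to $[-1,1]$. Return the $b_t$, $t\le T$, that maximizes $\langle y_t,\Pi^\perp b_t\rangle_n$. If the total number of customers would exceed twice its mean, stop and return $0$. This has probability $o(1)$.

\medskip\noindent\textbf{Step I: one iteration.}
Condition on the past, and let $z_t=\sA\Pi^\perp b_t$, so that $|z_t|\le B$ pointwise. The counts are independent Poisson variables with means at most $MB$. Given $u$ and $i\in S$, the total offered weight has mean $\langle f,p^\pm\rangle_n+O(1/n)$ and variance $O(1/n)$. A Taylor expansion gives
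\[
\E N_i^\pm=M\Big(\int\frac{f_i}{V(1\pm\rho z_t)}\,dG+O(1/n)\Big).
\]
Therefore, entrywise,
\begin{equation}\label{eq:y}
\E y_t=\sA^*\frac{z_t}{1-\rho^2z_t^2}+O\Big(\frac1{\rho n}\Big),\qquad\operatorname{Var}(y_{t,i})\le B\rho^2.
\end{equation}

Suppose $\|z_t\|_G\le2\kappa$. Then $|4\E y_{t,i}/\lambda|\le1/3$ by \eqref{eq:A}. We show that clipping changes the mean only by a small relative amount. Write $b_{t+1,i}=\varphi(X)$, where $X=N_i^--N_i^+$, $\varphi(x)=\operatorname{clip}(ax)$ and $a=2\rho^3/\lambda\le1/3$.

Write the two Poisson means as $\mu\pm\delta$, and interpolate them as $\mu\pm s\delta$ for $s\in[0,1]$. At $s=0$ we have $\E\varphi(X)=0$ by symmetry. Differentiating the Poisson probabilities gives
\[
\frac{d}{ds}\E\varphi(X)=\delta\,\E[\varphi(X+1)-\varphi(X-1)].
\]
The bracket lies in $[0,2a]$ and equals $2a$ unless $|aX|>2/3$. By Chebyshev's inequality, this exception has probability $O(\rho^2)$ for every $s$. Hence $\E b_{t+1,i}=(1+O(\rho^2))\,4\E y_{t,i}/\lambda$.

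Let $\sK=(4/\lambda)\sA\Pi^\perp\sA^*$ and $\zeta_t=\sA\Pi^\perp(b_{t+1}-\E b_{t+1})$. With \eqref{eq:A} and \eqref{eq:y}, we have shown that $\|z_t\|_G\le2\kappa$ implies
\begin{equation}\label{eq:step}
\|z_{t+1}-\sK z_t\|_G\le C\rho^2\|z_t\|_G+\frac C{\rho n}+\|\zeta_t\|_G.
\end{equation}
The entries of $b_{t+1}$ are always conditionally independent with variances $O(\rho^2)$. So $\E\|\zeta_t\|_G^2\le C\rho^2\|\sA\|_{\mathrm{HS}}^2/n$.

\medskip\noindent\textbf{Step II: growth.}
Suppose the partition is not adequate. Then $\sK$ is positive semidefinite, has trace at most $4B^2/\lambda$, and has an eigenvalue above $4$. So some interval $(\theta-g,\theta)\subseteq[3,4]$ of length $g=(1+2B^2/\lambda)^{-1}$ contains no eigenvalue. Write $z=z^++z^-$, where $z^+$ is the projection on the eigenspaces with eigenvalues at least $\theta$.

The component of $z_0$ along the top eigenvector is a weighted sum of independent signs with variance above $\lambda/n$. By the Paley--Zygmund inequality, $\|z_0^+\|_G\ge\frac12\sqrt{\lambda/n}$ with probability at least $3/16$. By Markov's inequality, $\|z_0\|_G\le4B/\sqrt n$ except with probability $1/16$. Also $\|\zeta_t\|_G\le2^t\sqrt{\rho/n}$ for all $t$, except with probability $C\rho\sum_t4^{-t}\le1/32$. These events hold together with probability at least $3/32$, and we assume that they do.

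Let $R=8B/\sqrt\lambda\ge1$. We claim that, as long as all earlier iterates have norm at most $2\kappa$,
\begin{equation}\label{eq:cone}
\|z_t^-\|_G\le R\|z_t^+\|_G,\qquad\|z_t^+\|_G\ge2^{t-1}\sqrt{\lambda/n}.
\end{equation}
This holds at $t=0$. If it holds at $t$, then the right side of \eqref{eq:step} is at most $(g/2)\|z_t^+\|_G$, for $\rho$ small and $n$ large. Hence
\[
\|z_{t+1}^+\|_G\ge(\theta-g/2)\|z_t^+\|_G,\qquad
\|z_{t+1}^-\|_G\le\big((\theta-g)R+g/2\big)\|z_t^+\|_G\le R(\theta-g/2)\|z_t^+\|_G.
\]
Since $\theta-g/2\ge2$, this gives \eqref{eq:cone} at $t+1$. As $2^{T-1}\sqrt{\lambda/n}>2\kappa$, some $t\le T$ has $\|z_t\|_G>2\kappa$.

\medskip\noindent\textbf{Step III: selection.}
By \eqref{eq:y}, the conditional mean of $\langle y_t,\Pi^\perp b_t\rangle_n$ is within $o(1)$ of the interval $[\|z_t\|_G^2,2\|z_t\|_G^2]$, and its conditional variance is $O(1/n)$. So with probability $1-O(T/n)$, each of these $T+1$ statistics is within $\kappa^2$ of its interval. The largest is then at least $3\kappa^2$, and the returned iterate satisfies $\|z_t\|_G\ge\kappa$. The overall probability of success is at least $3/32-o(1)\ge1/16$. \qed

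\end{document}
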